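# Monitoring parameter change in causal time series without a polynomial rate of memory decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bardet and Kengne monitor the parameter of a causal process by comparing quasi-likelihood estimators computed on historical and on recent data. Their theory requires Lipschitz coefficients of order $j^{-\nu}$ with $\nu>2$. We treat every $\nu>1$ and, more generally, coefficients with a summable non-increasing majorant (with a mild extra condition for ARCH-type models). The detector is unchanged, except that the unobserved past is simulated from an iteratively refitted model. We obtain the exact limit of the false alarm probability over an infinite horizon, which also corrects the limit originally stated. With the usual zero initial values, this probability can tend to one for each $\nu\in(1,3/2)$. An auxiliary rule, which leaves the asymptotic level unchanged, gives a delay of order $\log k^*$ for a change at any time $k^*$.

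*Keywords:* Sequential change detection; Causal processes; Infinite memory; Initial values; Quasi-maximum likelihood estimator; Weak convergence.

## 1 Introduction

A fitted time series model remains useful only while its parameter is stable. In the sequential framework of Chu *et al.* [10], stability is checked after each new observation, and the probability of ever raising a false alarm is fixed. The following two problems of this kind involve slowly fading memory.

**Example 1.1** (Persistent volatility). Returns follow the threshold model $X_t=\sigma_t\xi_t$, where $\sigma_t=a+\sum_{j\ge1}j^{-\nu}(a_+X_{t-j}^++a_-X_{t-j}^-)$ and $\nu>1$. One wants an alarm when $(a,a_+,a_-,\nu)$ moves.

**Example 1.2** (Level of a nonlinear autoregression). One monitors $\theta$ in
$$X_t=\theta+\varphi\sum_{j\ge1}j^{-\nu}|X_{t-j}|+\xi_t,\qquad 0<\varphi\sum_{j\ge1}j^{-\nu}<1. \tag{1}$$

Both models belong to the class of Bardet and Wintenberger [3]. Let $(\xi_t)_{t\in\mathbb Z}$ be iid, let $\Theta\subset\mathbb R^d$ be compact, and write $x_t=(X_{t-1},X_{t-2},\dots)$.

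**Class $\mathcal M_T(M_\theta,f_\theta)$:** *the processes such that $X_t=M_\theta(x_t)\xi_t+f_\theta(x_t)$ for all $t\in T$.*

Given a historical sample $X_1,\dots,X_n$, the hypotheses are:

$\mathbf H_0$: $X$ is the stationary solution with parameter $\theta_0$.

$\mathbf H_1$: $X$ agrees with this solution up to a time $k^*\ge n$, and afterwards follows the recursion with parameter $\theta_1\ne\theta_0$.

Berkes *et al.* [5] studied this problem for GARCH processes, and Bardet and Kengne [2] for the whole class. The latter authors assume Lipschitz coefficients of order $j^{-\nu}$ with $\nu>2$. They state a limit for the false alarm probability, and they bound the delay by $n^{1/2+\varepsilon}$ when $k^*=O(n)$.

Later work has mostly improved the detector. Fremdt [13] and Kirch and Weber [16] studied Page-type statistics. Gösmann *et al.* [14] treated general parameters, assuming a uniform linear expansion of the estimators. Kutta and Dörnemann [17] shortened the delay. Yu *et al.* [20] obtained logarithmic delays for means, and Bastian and Kutta [4] for means and marginal distributions.

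These results do not remove the main obstacle in the examples above: the likelihood involves $X_0,X_{-1},\dots$, which are not observed. Replacing them by zeros can create a bias of order $n^{1-\nu}$. For this reason the central limit theorems for the Gaussian quasi-maximum likelihood estimator (QMLE) in [3] and in Robinson and Zaffaroni [18] stop at $\nu>3/2$; see the discussion in [18, Section 3].

This paper goes past both exponents, $2$ and $3/2$, for the general nonlinear class.

1. With a simulated past, the detector of [2] has an exact asymptotic level for every $\nu>1$, and also for weights such as $1/(j\log^2(j+1))$. These cases need only four moments (Theorem 3.1).
2. The limit is a Page-type functional. It differs from the one stated in [2], even when $\nu>2$ (Remark 3.1).
3. Under the same assumptions and at the same level, the delay can be reduced to $O_P(\log k^*)$, with no upper bound on $k^*$ (Theorem 3.2).
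4. For zero initial values, the exponent $3/2$ is sharp (Proposition 3.1).

The key fact is that an *independent copy* of the past is a much better substitute than zeros. It produces an error of order $t^{1/2-\nu}$ at time $t$, instead of $t^{1-\nu}$. The law of the past is unknown, but we show that alternating estimation and simulation is a contraction which approximates it well enough.

The construction has familiar ancestors: backcasting [8], presample values estimated from the data [1], the bootstrap studied in Wasserstein distance [6], and stochastic EM algorithms. Dependence is measured by the coupling of Wu [19].

Section 2 gives the assumptions and the estimator, Section 3 the procedure and the results, and Section 4 the proofs.

## 2 Assumptions and construction of the estimator

### 2.1 Assumptions on the class of models

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for its supremum over $\Theta$, $\|\cdot\|_p$ for the $L^p$ norm, and $\partial$ for differentiation in $\theta$. Throughout, $E\xi_0=0$, $E\xi_0^2=1$ and $E\xi_0^4<\infty$.

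As in [2] there are two cases. Put $\kappa=1$ for general models and $\kappa=2$ for ARCH-type models, in which $f_\theta\equiv0$. Set $Y_t=X_t^\kappa$, $\eta_t=\xi_t^\kappa$, $A_\theta=M_\theta^\kappa$ and $p=4/\kappa$. In both cases
$$Y_t=A_\theta(x_t)\eta_t+f_\theta(x_t). \tag{2}$$
For positive weights $(\alpha_j)_{j\ge1}$, define
$$\varrho(x,y)=\sum_{j\ge1}\alpha_j|x_j^\kappa-y_j^\kappa|,\quad Z(x)=1+\varrho(x,0),\quad \Lambda(x)=Z(x)^{2/\kappa},\quad r_t=\sum_{j\ge t}\alpha_j .$$
All functions of the past are considered on $\mathbb X=\{x:Z(x)<\infty\}$.

**Assumption S.** *The sequence $(\alpha_j)$ is non-increasing and summable. For $\Psi=A,f$, the map $\theta\mapsto\Psi_\theta(x)$ is twice continuously differentiable, and for $i=0,1,2$,*
$$\|\partial^i\Psi_\theta(0)\|_\Theta<\infty,\qquad \|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_\Theta\le\varrho(x,y).$$
*If $\kappa=2$, then in addition either $r_t=o((\log t)^{-1/2})$, or $E|\xi_0|^{4+\varepsilon}<\infty$ for some $\varepsilon>0$.*

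Assumption K of [2] is the case $\alpha_j=Cj^{-\nu}$ with $\nu>2$. The weights depend only on the model and on $\Theta$, so they are known.

Let $\Theta(4)$ be the set of $\theta\in\Theta$ for which there are non-negative coefficients satisfying $|\Psi_\theta(x)-\Psi_\theta(y)|\le\sum_j\alpha_j(\Psi,\theta)|x_j^\kappa-y_j^\kappa|$ for $\Psi=A,f$, and
$$\sum_{j\ge1}a_j(\theta)<1,\qquad a_j(\theta):=\alpha_j(f,\theta)+\|\eta_0\|_p\,\alpha_j(A,\theta).$$
Changing one coordinate at a time shows that we may take $\alpha_j(\Psi,\theta)\le\alpha_j$. For $\theta\in\Theta(4)$ there is a unique causal stationary ergodic solution with $EX_0^4<\infty$, and $Y_t$ is a measurable function of $\eta_t,\eta_{t-1},\dots$ (see [12] and [3, Section 2.1]).

The remaining assumptions are the usual ones.

**Assumption D.** $\inf_{\theta,x}M_\theta(x)>0$.

**Assumption Id.** *Let $\theta$ be a true parameter ($\theta_0$ or $\theta_1$), and let $x_0$ be the past of the corresponding stationary solution. If $(f_\vartheta,M_\vartheta)(x_0)=(f_\theta,M_\theta)(x_0)$ a.s. for some $\vartheta\in\Theta$, then $\vartheta=\theta$.*

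**Assumption Var.** *The coordinates of $\partial f_{\theta_0}(x_0)$, or those of $\partial M_{\theta_0}(x_0)$, are linearly independent random variables, and the matrix $G$ below is invertible.*

Here, with all functions evaluated at $(\theta_0,x_t)$,
$$s_t=-2\xi_t\frac{\partial f}{M}-2(\xi_t^2-1)\frac{\partial M}{M},\qquad G=E[s_ts_t'],\qquad F=E\,\frac{2\,\partial f\,\partial f'+4\,\partial M\,\partial M'}{M^2}.$$
The first part of Var makes $F$ positive definite. It also makes $G$ invertible, unless $\xi_0$ takes only two values.

### 2.2 The quasi-maximum likelihood estimator

Given initial values $z=(z_0,z_{-1},\dots)\in\mathbb X$, put $\hat x_t=(X_{t-1},\dots,X_1,z_0,z_{-1},\dots)$ and
$$\hat e_t(\theta)=\frac{X_t-f_\theta(\hat x_t)}{M_\theta(\hat x_t)},\qquad \hat q_t(\theta)=\hat e_t(\theta)^2+2\log M_\theta(\hat x_t).$$
For $T_{\ell,k}=\{\ell,\dots,k\}$, let $\hat\theta(T_{\ell,k})$ be a measurable minimiser over $\Theta$ of $\sum_{t=\ell}^k\hat q_t(\theta)$. Write $\hat\theta_n=\hat\theta(T_{1,n})$ and
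$$\hat F=\frac1n\sum_{t=1}^n\partial^2\hat q_t(\hat\theta_n),\quad \hat G=\frac1n\sum_{t=1}^n\partial\hat q_t(\hat\theta_n)\,\partial\hat q_t(\hat\theta_n)',\quad \hat K=\frac1n\sum_{t=1}^n\hat e_t(\hat\theta_n)^4 .$$
The estimator of [2] corresponds to $z=0$.

### 2.3 The simulated past

Let $n'=\lfloor n/2\rfloor$ and $m=\lceil\log^2n\rceil$. Choose integers $L=L_n$ with $\sqrt n\,r_{L_n}\to0$, and put $N=2mL$. Start from $z^{(0)}=0$ and perform the following round for $i=0,\dots,m-1$.

1. Using the initial values $z^{(i)}$, compute $\vartheta_i=\hat\theta(T_{n',n})$ and the empirical law $\mu_i$ of the numbers $\hat e_t(\vartheta_i)^\kappa$, $t\in T_{n',n}$.
2. Draw fresh independent variables $\eta_t^\circ$ from $\mu_i$. Set $z_t=0$ for $t\le-N$, and
$$z_t^\kappa=A_{\vartheta_i}(z_{t-1},z_{t-2},\dots)\,\eta^\circ_t+f_{\vartheta_i}(z_{t-1},z_{t-2},\dots),\qquad -N<t\le0,$$
taking the non-negative root if $\kappa=2$. Call this sequence $z^{(i+1)}$.

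The *simulated past* is $z^{(m)}$. It is computed once, from the historical sample. All probabilities below include its randomness.

For $\alpha_j=Cj^{-\nu}$ one may take $L_n=\lceil n^{1/(2\nu-2)}\log n\rceil$. The simulated path thus has polynomial length for every $\nu>1$. For logarithmic weights it is much longer.

## 3 The monitoring procedure and its asymptotic properties

### 3.1 The monitoring procedure

Let $v_n$ be integers with $1\le v_n=o(n)$, and let $\Pi_{n,k}=\{n-v_n,\dots,k-v_n\}$. The detector and stopping time of [2] are
$$\hat C_{k,\ell}=\sqrt n\,\frac{k-\ell}{k}\,\big\|\hat G^{-1/2}\hat F\big(\hat\theta(T_{\ell,k})-\hat\theta_n\big)\big\|,\qquad \tau(n)=\inf\Big\{k>n:\max_{\ell\in\Pi_{n,k}}\frac{\hat C_{k,\ell}}{b((k-\ell)/n)}>1\Big\}.$$
Their definition is immaterial when $\hat G$ is singular, an event whose probability will tend to zero.

**Assumption B.** *The function $b:(0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $b(\infty):=\inf b>0$.*

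We add a second rule to shorten the delay. Let $\bar x_t=(X_{t-1},\dots,X_1,0,\dots)$, and let $\bar e_t=(X_t-f_{\hat\theta_n}(\bar x_t))/M_{\hat\theta_n}(\bar x_t)$. With $u=M_\theta(x)/M_\vartheta(x)$ and $v=(f_\theta(x)-f_\vartheta(x))/M_\vartheta(x)$, define
$$\pi(\vartheta,\theta,x)=(v,\;u^2+v^2-1),\qquad \psi(\vartheta,\theta,x)=\frac{\pi(\vartheta,\theta,x)}{(1+\|\pi(\vartheta,\theta,x)\|)\,\Lambda(x)},$$
$$J_t(\theta)=\psi(\hat\theta_n,\theta,\bar x_t)\cdot(\bar e_t,\;\bar e_t^{\,2}-1).$$
Fix a dense sequence $(\theta^{(j)})_{j\ge1}$ in $\Theta$ and integers $i_n\to\infty$ with $i_n(r_n+n^{-1/2})\to0$. Put
$$\tau'(n)=\inf\Big\{k>n:\max_{n<\ell\le k}\ \max_{1\le i,j\le i_n}\sum_{t=\ell}^k\Big[\min\Big(\frac{J_t(\theta^{(j)})}{i},1\Big)-\frac{2\hat K}{i^2}\Big]>3\log k\Big\},$$
and $\tau^*(n)=\min(\tau(n),\tau'(n))$. Obtaining exponential bounds from two moments by such a truncation follows an idea of Catoni [9].

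### 3.2 Behaviour under the null hypothesis

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let
$$U_b=\sup_{1\le s<t<\infty}\frac{\|W(t)-W(s)-(t-s)W(1)\|}{t\,b(t-s)}.$$

**Theorem 3.1.** *Assume S, D, Id, Var and B, and let $\theta_0\in\Theta(4)$ be an interior point of $\Theta$. Let $z$ be the simulated past; when $\sum_tr_t^2<\infty$, the choice $z=0$ is also allowed. Under $\mathbf H_0$,*
$$\sup_{k>n}\max_{\ell\in\Pi_{n,k}}\frac{\hat C_{k,\ell}}{b((k-\ell)/n)}\xrightarrow{\ \mathcal D\ }U_b,$$
*and*
$$\lim_{n\to\infty}P\{\tau(n)<\infty\}=\lim_{n\to\infty}P\{\tau^*(n)<\infty\}=P\{U_b>1\}.$$

For a constant boundary, the limit is the functional found for Page's procedure in [13, 16].

**Corollary 3.1.** *If $b\equiv c$, the limiting false alarm probability is $P\{U>c\}$, where*
$$U=\sup_{0\le u<v<1}\Big\|W(v)-\frac{1-v}{1-u}\,W(u)\Big\|.$$
*Every level in $(0,1)$ is attained by some $c>0$.*

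**Remark 3.1.**

1. Theorem 3.1 of [2] (arXiv version) has $W(s)-sW(1)$ in the numerator. Its proof replaces $W(t)-W(s)$ by $W(t-s)$, which does not preserve the law of the process. For constant $b$, the resulting functional has the law of $\sup_{v<1}\|W(v)\|$, which is the part $u=0$ of $U$.

   The event $\{\sup_{v<1}\|W(v)\|<c<U\}$ has positive probability for every $c>0$. Indeed, it contains a neighbourhood of a path whose first coordinate moves quickly to $-0.9c$ and then to $0.9c$. Since our theorem covers $z=0$ for $\nu>3/2$, the limit stated in [2] understates the false alarm probability of that procedure.

2. By Lemma 4.5, the simulation affects the detector only through a uniformly $o_P(1)$ term. The same lemma gives $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,F^{-1}GF^{-1})$.

### 3.3 Behaviour under the alternative hypothesis

**Theorem 3.2.** *Keep the assumptions of Theorem 3.1, and let $\theta_1\in\Theta(4)$ with $\theta_1\ne\theta_0$. There is a constant $C$ such that, under $\mathbf H_1$ and for every sequence $k^*=k^*(n)\ge n$,*
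$$\lim_{n\to\infty}P\{\tau^*(n)\le k^*+C\log k^*\}=1,\qquad \limsup_{n\to\infty}P\{\tau^*(n)\le k^*\}\le P\{U_b>1\}.$$

The logarithmic order is the known minimax order for mean shifts in independent data [20]. We make no claim about the constant.

### 3.4 An example in which the usual initial values fail

**Proposition 3.1.** *Consider model (1) with standard Gaussian noise and $\theta_0$ interior to a compact interval $\Theta$. Assume B.*

*(i) Let $1<\nu<3/2$. If all initial values equal $0$, or all equal the historical sample mean, then $P\{\tau(n)<\infty\}\to1$ under $\mathbf H_0$.*

*(ii) Let $\nu=3/2$ and $z=0$. Then $\liminf_nP\{\tau(n)<\infty\}$ under $\mathbf H_0$ is arbitrarily close to $1$ when $\theta_0$ is large.*

This model satisfies S, D, Id and Var, so the simulated past gives the correct level for every $\nu>1$. For $\nu\le1$ the coefficients are not summable and the model leaves the class. Summable coefficients without a summable monotone majorant, such as very lacunary ones, are not covered here.

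## 4 Proofs of the main results

Constants $C$ never depend on $n$, $t$, $z$ or the round of the algorithm. Except in the proof of Theorem 3.2, we work under $\mathbf H_0$ and write $a_j=a_j(\theta_0)$.

Fix a closed ball $\mathbb B$ centred at $\theta_0$ whose double lies in the interior of $\Theta$. Bounds involving powers of $\|\theta-\theta_0\|$ follow from Taylor's formula on $\mathbb B$. Outside $\mathbb B$ they follow from the bounds on the functions themselves, since $\|\theta-\theta_0\|$ is then bounded below.

Let $\Phi_\theta=(A_\theta,f_\theta,\partial A_\theta,\partial f_\theta)$ and $Z_t=Z(x_t)$. Define
$$R_t(z)=\varrho(\hat x_t,x_t)=\sum_{j\ge0}\alpha_{t+j}|z_{-j}^\kappa-Y_{-j}|,\qquad \Delta_t^\theta(z)=\|\Phi_\theta(\hat x_t)-\Phi_{\theta_0}(x_t)\|,\qquad\Delta_t=\Delta_t^{\theta_0}.$$
We omit $z$ when it is clear. Since $(\alpha_j)$ is non-increasing, so is $(R_t)$. By S,
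$$\Delta_t\le CR_t,\qquad \Delta_t^\theta\le\Delta_t+C(Z_t+R_t)\|\theta-\theta_0\|. \tag{3}$$

A star on a random variable means that $\xi_0$ has been replaced by an independent copy. Let $\mathcal P_i=E[\,\cdot\mid\xi_u,u\le i]-E[\,\cdot\mid\xi_u,u<i]$. Jensen's inequality gives $\|\mathcal P_0V\|_2\le\|V-V^*\|_2$ for every square-integrable function $V$ of the noise.

**Lemma 4.1.**

*(i) $\sum_{j\ge1}\|\varrho(x_j,x_j^*)\|_p<\infty$.*

*(ii) $ER_t(0)=r_tE|Y_0|$, and $\operatorname{Var}R_t(0)\le C\sum_{j\ge t}\alpha_j^2\le C/t$.*

*(iii) If $(z_t^\kappa)_{t\le0}$ is a copy of $(Y_t)_{t\le0}$ independent of $(\xi_t)_{t\in\mathbb Z}$, then $\sum_{t\ge1}E\Delta_t(z)^2<\infty$.*

**Proof.** Put $\delta_j=\|Y_j-Y_j^*\|_p$. By (2), $\delta_j\le\sum_{i=1}^ja_i\delta_{j-i}$ for $j\ge1$. Hence $\delta\le\delta_0\sum_{k\ge0}a^{*k}$, where $a^{*k}$ is the $k$-fold convolution.

Let $\mathcal S$ be the set of non-negative summable sequences $c$ with $[c]:=\sup_jjc_j<\infty$. Monotonicity gives $\alpha\in\mathcal S$, and hence $a\in\mathcal S$. We have
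$$[c*c']\le[c]\sum_jc_j'+[c']\sum_jc_j,\qquad [a^{*k}]\le k\,[a]\Big(\sum_ja_j\Big)^{k-1}.$$
Therefore $\delta$ and $\alpha*\delta$ belong to $\mathcal S$.

Part (i) follows from $\|\varrho(x_j,x_j^*)\|_p\le(\alpha*\delta)_j$.

For (ii), orthogonality of the projections $\mathcal P_i$ gives $|\operatorname{Cov}(|Y_0|,|Y_k|)|\le\sum_j\delta_j\delta_{j+k}$, which is summable in $k$. This yields the variance bound, and $\sum_{j\ge t}\alpha_j^2\le\alpha_tr_t\le C/t$.

For (iii), write $\bar c_t=(\sum_{j\ge t}c_j^2)^{1/2}$. If $c\in\mathcal S$, then $\sum_{t\ge1}\bar c_t^{\,2}=\sum_jjc_j^2<\infty$. Let $X'$ be the solution obtained by replacing all the $\xi_u$, $u\le0$, by independent copies. We may assume $z=(X'_t)_{t\le0}$. The Efron–Stein inequality, applied conditionally on $(\xi_u)_{u\ge1}$, gives for $t\ge1$
$$\|Y_t-Y_t'\|_2\le\bar\delta_t,\qquad \|\Phi_{\theta_0}(x_t)-\Phi_{\theta_0}(x'_t)\|_2\le C\,\overline{(\alpha*\delta)}_t.$$
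The sequences $\hat x_t$ and $x_t'$ differ only in their first $t-1$ coordinates. Consequently
$$\|\Delta_t\|_2\le C\,\overline{(\alpha*\delta)}_t+C\sum_{j=1}^{t-1}\alpha_j\bar\delta_{t-j}.$$
Both terms are square summable, the second by Young's inequality. ∎

It is convenient to describe an observation by its past and its residual at $\theta_0$. For $\omega=(e,x)\in\mathbb R\times\mathbb X$, put
$$e_\theta=\frac{M_{\theta_0}(x)e+f_{\theta_0}(x)-f_\theta(x)}{M_\theta(x)},\quad q(\theta,\omega)=e_\theta^2+2\log M_\theta(x),\quad V(\omega)=(1+e^2)\Lambda(x).$$
We use the pseudometric
$$\mathfrak d(\omega,\omega')=|e^\kappa-e'^\kappa|+\varrho(x,x')+|V(\omega)-V(\omega')|.$$
By S and D, the functions $q$, $\partial q$ and $\partial^2q$ are jointly continuous in $(\theta,\omega)$.

Let $\omega_t=(\xi_t,x_t)$ and $\hat\omega_t=(\hat e_t(\theta_0),\hat x_t)$. Then $\hat q_t(\theta)=q(\theta,\hat\omega_t)$ and $s_t=\partial q(\theta_0,\omega_t)$. Write $\hat s_t=\partial\hat q_t(\theta_0)$ and $V_t=V(\omega_t)$. Since $\Lambda(x_t)\in L^2$ is independent of $\xi_t$, we have $V_t\in L^2$. Thus $(s_t)$ is a square-integrable stationary ergodic martingale difference sequence. Also $E\,\partial^2q(\theta_0,\omega_t)=F$.

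**Lemma 4.2.** *For all $\omega$, $z$ and $\theta\in\Theta$,*
$$\sup_{\vartheta\in\mathbb B}\|\partial^2q(\vartheta,\omega)\|\le C(1+e^2)\Lambda(x)^2, \tag{4}$$
$$q(\theta,\omega)-q(\theta_0,\omega)-\partial q(\theta_0,\omega)'(\theta-\theta_0)\ge-C_0V(\omega)\|\theta-\theta_0\|^2, \tag{5}$$
$$|\hat e_t(\theta)^\kappa-\eta_t|\le C(1+|\eta_t|)\Delta_t^\theta,\qquad \|\partial\hat q_t(\theta)-s_t\|\le CV_t\Delta_t^\theta(1+\Delta_t^\theta)^2, \tag{6}$$
$$\mathfrak d(\hat\omega_t,\omega_t)\le C_1V_tR_t(1+R_t)^3. \tag{7}$$

**Proof.** On $\Theta$ we have $|f|+M\le C\Lambda^{1/2}$. We claim that on $\mathbb B$
$$\|\partial f\|+\|\partial M\|\le C\Lambda^{1/2},\qquad\|\partial^2f\|+\|\partial^2M\|\le C\Lambda .$$
This is immediate if $\kappa=1$. If $\kappa=2$, we use Glaeser's classical argument. Positivity of $A$ and Taylor's formula give $\|\partial A\|\le A/\lambda+C\Lambda\lambda$ for every $\lambda>0$ smaller than the radius of $\mathbb B$. Since $A\le C\Lambda$, we may take $\lambda$ to be a small multiple of $(A/\Lambda)^{1/2}$. This gives $\|\partial A\|\le C(A\Lambda)^{1/2}$, and the claim follows for $M=\sqrt A$.

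Differentiating $M_\theta e_\theta=M_{\theta_0}e+f_{\theta_0}-f_\theta$ now gives $\|\partial^ie_\theta\|\le C(1+|e|)\Lambda^{(i+1)/2}$ on $\mathbb B$ for $i=0,1,2$. This proves (4).

For (5), let $u=M_{\theta_0}/M_\theta$ and $v=(f_{\theta_0}-f_\theta)/M_\theta$. By convexity,
$$q(\theta,\omega)-q(\theta_0,\omega)=(ue+v)^2-e^2-2\log u\ge2(e^2-1)(u-1)+2ev .$$
Use the identity $1/M_\theta=1/M_{\theta_0}+(M_{\theta_0}-M_\theta)/(M_{\theta_0}M_\theta)$. It shows that, up to errors bounded by $C\Lambda\|\theta-\theta_0\|^2$, the quantities $u-1$ and $v$ equal
$$-\partial M_{\theta_0}'(\theta-\theta_0)/M_{\theta_0}\qquad\text{and}\qquad-\partial f_{\theta_0}'(\theta-\theta_0)/M_{\theta_0}.$$
Substitution gives (5).

The first bound in (6) follows from (2) and D. It implies $|\hat e_t(\theta)^2-\xi_t^2|\le C(1+\xi_t^2)\Delta_t^\theta(1+\Delta_t^\theta)$. Next,
$$\partial\hat q_t=-2\hat e_t\frac{\partial f}{A}-\frac2\kappa(\hat e_t^2-1)\frac{\partial A}{A},$$
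where the first term vanishes if $\kappa=2$. The two ratios are at most $CZ_t$ at $(\theta_0,x_t)$. They change by at most $CZ_t\Delta_t^\theta$ on passing to $(\theta,\hat x_t)$. Since $Z\le\Lambda$, the second bound in (6) follows.

Finally, (7) follows from these residual bounds, (3) and $|Z(\hat x_t)-Z_t|\le R_t$. ∎

The next lemma controls the QMLE on all windows at once, however short. It is a pathwise statement, so it applies to initial values that depend on the data.

**Lemma 4.3.** *There are constants $c_0>0$ and $c_1\in(0,1)$, and finitely many $\mathfrak d$-Lipschitz functions $g_j$ with $Eg_j(\omega_0)>0$, with the following property. To each $\theta\in\Theta$ corresponds an index $j$ such that, for all $t$ and $z$ with $R_t\le c_1$,*
$$\hat q_t(\theta)-\hat q_t(\theta_0)\ge\hat s_t'(\theta-\theta_0)+\big(c_0+g_j(\omega_t)\big)\|\theta-\theta_0\|^2. \tag{8}$$
*Consequently, with $\Gamma_{\ell,k}=\max_j\big(\sum_{t=\ell}^kg_j(\omega_t)\big)^-$, the condition $R_\ell\le c_1$ implies*
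$$(k-\ell+1)\,\|\hat\theta(T_{\ell,k})-\theta_0\|\le C\Big(\Big\|\sum_{t=\ell}^ks_t\Big\|+\sum_{t=\ell}^kV_t\Delta_t+\Gamma_{\ell,k}\Big). \tag{9}$$

**Proof.** Consider the compact set $\mathbb K=\{(\rho,h):\rho\ge0,\ \|h\|=1,\ \theta_0+\rho h\in\Theta\}$. For $y=(\rho,h)\in\mathbb K$ put
$$Q(y,\omega)=\rho^{-2}\big[q(\theta_0+\rho h,\omega)-q(\theta_0,\omega)-\rho\,h'\partial q(\theta_0,\omega)\big],$$
with the value $\frac12h'\partial^2q(\theta_0,\omega)h$ at $\rho=0$. By Taylor's formula $Q$ is jointly continuous, and by (5), $Q\ge-C_0V$.

Moreover $EQ(y,\omega_0)>0$ for every $y$. At $\rho=0$ it equals $h'Fh/2$. For $\rho>0$ it equals $\rho^{-2}E[u^2-1-2\log u+v^2]$, which is positive by Id.

For $\lambda>C_0$, define the Lipschitz regularisation
$$Q_\lambda(y,\omega)=\inf_{y',\omega'}\big\{Q(y',\omega')+\lambda\|y-y'\|+\lambda\,\mathfrak d(\omega,\omega')\big\}.$$
The expression in braces is at least $-C_0V(\omega)+(\lambda-C_0)(\|y-y'\|+\mathfrak d(\omega,\omega'))$. Hence $Q_\lambda$ is finite, $\lambda$-Lipschitz and at least $-C_0V$, and it increases to $Q$ as $\lambda\to\infty$.

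By monotone convergence, the increasing open sets $\{y:EQ_\lambda(y,\omega_0)>0\}$ cover $\mathbb K$. So for some $\lambda$ we have $4c_0:=\min_yEQ_\lambda(y,\omega_0)>0$. Take a finite $(c_0/\lambda)$-net $(y_j)$ of $\mathbb K$. Choose $c_1\in(0,1)$ with $8C_1\lambda c_1EV_0\le c_0$, and put
$$g_j=Q_\lambda(y_j,\cdot)-2c_0-8C_1\lambda c_1V .$$
Then $Eg_j(\omega_0)\ge c_0$. If $\|y-y_j\|\le c_0/\lambda$ and $R_t\le c_1$, then (7) gives
$$Q(y,\hat\omega_t)\ge Q_\lambda(y,\hat\omega_t)\ge c_0+g_j(\omega_t).$$
This is (8).

Now sum (8) over the window at $\theta=\hat\theta(T_{\ell,k})$, where the left side is non-positive. With $\rho=\|\theta-\theta_0\|\le\operatorname{diam}\Theta$, we get $c_0(k-\ell+1)\rho\le\|\sum_{t=\ell}^k\hat s_t\|+\rho\,\Gamma_{\ell,k}$. Together with (6), this gives (9). ∎

We shall use Hannan's invariance principle [15, 11] in the following form. If $(\zeta_t)$ is a centred, square-integrable, stationary causal function of iid variables and $\sum_j\|\mathcal P_0\zeta_j\|_2<\infty$, then $n^{-1/2}\sum_{t\le n\cdot}\zeta_t$ converges weakly on compact intervals to a multiple of Brownian motion. Doob's inequality, applied to each martingale $\sum_t\mathcal P_{t-j}\zeta_t$, also gives $\|\max_{k\le n}|\sum_{t\le k}\zeta_t|\|_2\le C\sqrt n$. Tightness and a dyadic decomposition in $k$ then yield, for $H>1$ and $x>0$,
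$$\lim_{\varepsilon\to0}\limsup_nP\Big\{\max_{\substack{1\le\ell\le k\le Hn\\k-\ell\le\varepsilon n}}\Big|\sum_{t=\ell}^k\zeta_t\Big|>x\sqrt n\Big\}=0,\qquad\Big\|\sup_{k>Hn}\max_{1\le\ell\le k}\frac{\sqrt n}k\Big|\sum_{t=\ell}^k\zeta_t\Big|\Big\|_2\le\frac C{\sqrt H}. \tag{10}$$

This applies to the coordinates of $s_t$. It also applies to $g_j(\omega_t)-Eg_j(\omega_0)$, by Lemma 4.1(i), because Hölder's inequality gives $\|\mathfrak d(\omega_t,\omega_t^*)\|_2\le C\|\varrho(x_t,x_t^*)\|_p$ for $t\ge1$.

Since $Eg_j(\omega_0)>0$, (10) holds with $\Gamma_{\ell,k}$ in place of the sum. By the ergodic theorem we also have, for fixed $H$ and $\varepsilon$,
$$P\{\Gamma_{\ell,k}=0\text{ whenever }1\le\ell,\ k\le Hn,\ k-\ell\ge\varepsilon n\}\to1. \tag{11}$$

**Lemma 4.4.** *Let $t_n=\lceil\sqrt n\rceil$. The initial values of Theorem 3.1 satisfy*
$$R_1=O_P(1),\qquad R_{t_n}=o_P(1),\qquad\sup_{k\ge n}\frac{\sqrt n}{k}\sum_{t=1}^kV_t\Delta_t=o_P(1). \tag{12}$$

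**Proof.** Almost surely $\sum_{t\le k}V_t^2=O(k)$. Splitting the sum at a large fixed index and applying Cauchy–Schwarz, we obtain
$$\sum_t\Delta_t^2<\infty\ \text{ a.s.}\quad\Longrightarrow\quad k^{-1/2}\sum_{t\le k}V_t\Delta_t\to0\ \text{ a.s.} \tag{13}$$
For $z=0$ we have $\|\Delta_t\|_2\le Cr_t$, so (13) and Lemma 4.1(ii) settle this case. We turn to the simulated past.

Let $\mathcal W$ be the $L^1$ Wasserstein distance. Let $\mu$ be the law of $\eta_0$, and let $\bar\mu$ be the empirical law of $(\eta_t)_{t\in T_{n',n}}$. Since $\mathcal W$ is the $L^1$ distance between distribution functions,
$$E\mathcal W(\bar\mu,\mu)\le C\int_0^\infty\min\Big\{\sqrt{P(|\eta_0|>x)/n},\ P(|\eta_0|>x)\Big\}\,dx\le Cw_n .$$
Here $w_n=n^{-1/2}$ if $\eta_0$ has a moment of order greater than $2$. Otherwise $w_n=(\log n/n)^{1/2}$, as one sees by splitting the integral at $\sqrt n$ and applying Cauchy–Schwarz to the first part. In both cases S implies
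$$\sqrt n\,w_n\cdot\frac1n\sum_{t\le n}r_t\to0. \tag{14}$$
Put
$$\Xi=\frac1n\Big\|\sum_{t=n'}^ns_t\Big\|+\mathcal W(\bar\mu,\mu),\qquad\varepsilon_i=\|\vartheta_i-\theta_0\|+\mathcal W(\mu_i,\mu).$$
Then $E\,\Xi\le Cw_n$.

**Step 1 (estimation).** The event $\mathcal G=\{\Gamma_{n',n}=0,\ \sum_{t\le n}V_t\le2nEV_0\}$ has probability tending to one. On $\mathcal G\cap\{R_{n'}(z^{(i)})\le c_1\}$,
$$\varepsilon_i\le C\,\Xi+\frac Cn\sum_{t=n'}^nV_t\Delta_t(z^{(i)}). \tag{15}$$
For $\|\vartheta_i-\theta_0\|$ this is (9). For the other term, (3) and (6) give $\mathcal W(\mu_i,\bar\mu)\le Cn^{-1}\sum_{t=n'}^nV_t(\Delta_t+\|\vartheta_i-\theta_0\|)$.

**Step 2 (simulation).** Let $\mathcal F_i$ be generated by $(\xi_t)_{t\in\mathbb Z}$ and by the randomness of the rounds before round $i$. Realise the draws $\eta_t^\circ$ of round $i$ by applying the quantile function of $\mu_i$ to fresh uniform variables indexed by $t\le0$. Applying the quantile function of $\mu$ to the same variables gives an iid sequence $(\eta'_t)_{t\le0}$. It is independent of $\mathcal F_i$, and $E[|\eta^\circ_t-\eta'_t|\mid\mathcal F_i]\le\varepsilon_i$.

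Let $Y'$ be the stationary solution of (2) with parameter $\theta_0$ and noise $\eta'$. For $z=z^{(i+1)}$ put
$$\chi_t=E\big[|z_t^\kappa-Y'_t|\mid\mathcal F_i\big]\quad(t\le0),\qquad R_t'=\sum_{j\ge0}\alpha_{t+j}|z_{-j}^\kappa-Y'_{-j}|\quad(t\ge1).$$
Suppose $\varepsilon_i\le1$. In the recursion for $z_t$, replacing $\vartheta_i$ by $\theta_0$ and $\eta_t^\circ$ by $\eta'_t$ costs, in conditional mean, at most
$$C\varepsilon_iE[Z(z_{t-1},z_{t-2},\dots)\mid\mathcal F_i]\le C\varepsilon_i\Big(1+\sum_j\alpha_j\chi_{t-j}\Big).$$
Replacing the past of $z$ by that of $Y'$ then costs at most $\sum_ja_j\chi_{t-j}$. Hence
$$\chi_t\le C\varepsilon_i+\sum_{j\ge1}(a_j+C\varepsilon_i\alpha_j)\chi_{t-j},\qquad-N<t\le0.$$

Choose $c_2\in(0,1)$ with $\beta:=\sum_j(a_j+Cc_2\alpha_j)<1$, and suppose $\varepsilon_i\le c_2$. Since $\chi_t=E|Y_0|$ for $t\le-N$, induction gives $\sup_t\chi_t\le C$. It follows that
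$$\chi_t\le C(\varepsilon_i+r_L)+\beta\max_{1\le j\le L}\chi_{t-j},\qquad -N<t\le 0.$$
Iterating $m$ times, we get $\chi_t\le C(\varepsilon_i+r_L+\beta^m)$ for $t>-mL$. The remaining indices have total weight at most $r_L$ in $R_t'$. Thus, with $\sigma_n=r_L+\beta^m=o(n^{-1/2})$,
$$E[R'_t\mid\mathcal F_i]\le C(\varepsilon_ir_t+\sigma_n)\quad\text{on }\{\varepsilon_i\le c_2\},\text{ for all }t\ge1. \tag{16}$$

Let $\Delta_t'$ be the value of $\Delta_t$ for the initial values given by $Y'$, and let $R''_t=\sum_{j\ge0}\alpha_{t+j}|Y'_{-j}|$. Then
$$\Delta_t(z^{(i+1)})\le\Delta'_t+CR'_t,\qquad R_t(z^{(i+1)})\le R'_t+R''_t+R_t(0). \tag{17}$$
Here $R''_t$ has the law of $R_t(0)$, and $R_t'$ is non-increasing in $t$. The law of $(V_t,\Delta'_t)_{t\ge1}$ depends on neither $n$ nor $i$, and $\sum_tE\Delta_t'^2<\infty$ by Lemma 4.1(iii).

**Step 3 (iteration).** For $0<c_3\le c_1$ define
$$\mathcal A_i=\mathcal G\cap\{\Xi\le c_3,\ R_{n'}(0)\le c_3/3\}\cap\{R_{n'}(z^{(j)})\le c_3\text{ for all }j\le i\}\in\mathcal F_i .$$
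Then $P(\mathcal A_0)\to1$. By (3) and (15), $\varepsilon_i\le Cc_3$ on $\mathcal A_i$. Fix $c_3$ so small that this bound is at most $c_2$.

Let $u_i=E[\varepsilon_i\mathbf 1_{\mathcal A_i}]$. Cauchy–Schwarz gives $n^{-1}\sum_{t\le n}E[V_t\Delta'_t]\le Cn^{-1/2}$. Combining (15), (16) and (17), we obtain the contraction
$$u_{i+1}\le Cw_n+Cr_{n'}u_i .$$
For large $n$ we have $Cr_{n'}\le1/2$, and hence $u_i\le Cw_n+2^{-i}$.

On $\mathcal A_i\setminus\mathcal A_{i+1}$, one of $R'_{n'}$ and $R''_{n'}$ exceeds $c_3/3$. Apply Markov's inequality with (16) to the first, and Chebyshev's inequality with Lemma 4.1(ii) to the second. For large $n$,
$$P(\mathcal A_i\setminus\mathcal A_{i+1})\le C(r_{n'}u_i+\sigma_n+1/n).$$
The sum over $i<m$ is at most $C(r_{n'}+mw_n)\to0$. Therefore $P(\mathcal A_{m-1})\to1$ and $\varepsilon_{m-1}=O_P(w_n)$.

Apply (16) and (17) to the last round. The first two assertions of (12) follow at once. In the third, the contribution of $\Delta'_t$ is $o_P(1)$ by (13). The contribution of $R_t'$ is at most a constant times
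$$n^{-1/2}\sum_{t\le n}V_tR'_t+\sqrt n\,R'_n\,\sup_{k\ge1}\frac1k\sum_{t\le k}V_t .$$
On $\mathcal A_{m-1}$, the conditional mean of this quantity given $\mathcal F_{m-1}$ is
$$O_P\Big(w_nn^{-1/2}\sum_{t\le n}r_t+\sqrt n\,\sigma_n\Big),$$
which is $o_P(1)$ by (14). The conditional Markov inequality completes the proof. ∎

**Lemma 4.5.** *Under (12), $\hat F\to F$, $\hat G\to G$ and $\hat K\to E\xi_0^4$ in probability. Moreover,*
$$\sqrt n\,F(\hat\theta_n-\theta_0)=-n^{-1/2}\sum_{t=1}^ns_t+o_P(1), \tag{18}$$
$$\sup_{k>n}\ \max_{n'\le\ell<k}\ \frac{\sqrt n}k\Big\|(k-\ell)F\big(\hat\theta(T_{\ell,k})-\theta_0\big)+\sum_{t=\ell}^ks_t\Big\|=o_P(1). \tag{19}$$

**Proof.** Fix $H>1$. By (6), (12) and $\Delta_t\le CR_1$,
$$\sum_{t\le Hn}\|\hat s_t-s_t\|=o_P(\sqrt n). \tag{20}$$
We claim that also
$$\sum_{t\le Hn}\ \sup_{\|\theta-\theta_0\|\le n^{-1/4}}\|\partial^2\hat q_t(\theta)-\partial^2q(\theta_0,\omega_t)\|=o_P(n). \tag{21}$$
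By (4) and (6), the $t$-th term is at most $C(1+R_t)^6(1+\xi_t^2)\Lambda(x_t)^2$. The terms with $t<t_n$ therefore contribute $O_P(\sqrt n)$.

Fix a small $\gamma>0$. With probability tending to one, $R_t<\gamma$ for all $t\ge t_n$. By (7), each remaining term is then at most
$$\min\Big\{C(1+\xi_t^2)\Lambda(x_t)^2,\ \sup_{\|\theta-\theta_0\|<\gamma,\ \mathfrak d(\omega,\omega_t)<8C_1\gamma V_t}\|\partial^2q(\theta,\omega)-\partial^2q(\theta_0,\omega_t)\|\Big\}.$$
This is a stationary sequence. Its mean tends to zero with $\gamma$, by continuity and dominated convergence. This proves (21).

Fix $\varepsilon>0$. Call a window *long* if it is $T_{1,n}$, or if it is $T_{\ell,k}$ with $\ell\ge n'$, $k\le Hn$ and $k-\ell\ge\varepsilon n$. Uniformly over long windows $T$,
$$\|\hat\theta(T)-\theta_0\|=O_P(n^{-1/2}).$$
For the second kind, this follows from (9), (11) and (12). For $T_{1,n}$, use (5) when $t<t_n$ and (8) when $t\ge t_n$. By (7), $\sum_{t<t_n}V(\hat\omega_t)=O_P(\sqrt n)$. Hence, with probability tending to one, $\rho=\|\hat\theta_n-\theta_0\|$ satisfies
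$$0\ge-\rho\Big\|\sum_{t\le n}\hat s_t\Big\|+\rho^2\big(c_0n-O_P(\sqrt n)\big),$$
which gives the same rate.

These estimators are thus interior points with probability tending to one. Expand their first-order conditions around $\theta_0$, and use (20), (21) and the ergodic theorem. Uniformly over long windows,
$$|T|\,F(\hat\theta(T)-\theta_0)=-\sum_{t\in T}s_t+o_P(\sqrt n).$$
This proves (18), and it proves (19) restricted to long windows.

On every other window, the norm in (19) is bounded by a constant times the right side of (9), provided $R_{n'}\le c_1$. By (10) and (12), the contribution of these windows is arbitrarily small in probability if we first take $H$ large and then $\varepsilon$ small. This proves (19).

The convergence of $\hat F$ follows from (21). Since $Z_0\in L^2$, we have $\max_{t\le n}Z_t=o_P(\sqrt n)$. So (3) gives $\Delta_t^{\hat\theta_n}\le CR_t+o_P(1)$ uniformly in $t\le n$. Splitting the sums at $t_n$ and using (6), we get
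$$\frac1n\sum_{t\le n}\|\partial\hat q_t(\hat\theta_n)-s_t\|^2=o_P(1),\qquad\frac1n\sum_{t\le n}|\hat e_t(\hat\theta_n)^\kappa-\eta_t|^p=o_P(1).$$
The convergence of $\hat G$ and $\hat K$ now follows from the ergodic theorem. ∎

**Proof of Theorem 3.1.** Let $W_n(u)=-n^{-1/2}G^{-1/2}\sum_{1\le t\le nu}s_t$. By the martingale invariance principle, $W_n$ converges weakly to $W$ on compact intervals. By Lemmas 4.4 and 4.5, uniformly in $k>n$ and $\ell\in\Pi_{n,k}$,
$$\hat C_{k,\ell}=\frac nk\Big\|W_n\Big(\frac kn\Big)-W_n\Big(\frac{\ell-1}n\Big)-\frac{k-\ell}n\,W_n(1)\Big\|+o_P(1). \tag{22}$$
The estimated matrices could be replaced by their limits because the main term is uniformly $O_P(1)$, by (10).

The function $1/b$ is bounded and extends continuously to $0$. Divide the main term of (22) by $b((k-\ell)/n)$. Its maximum over $k\le Hn$ converges, jointly with $W_n(1)$, to the supremum defining $U_b$ restricted to $t\le H$.

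For the remaining times, note that
$$\sup_{k>Hn}\max_{\ell\in\Pi_{n,k}}\frac{k-\ell}{k\,b((k-\ell)/n)}=\frac1{b(\infty)}.$$
By (10), the supremum over $k>Hn$ therefore differs from $\|W_n(1)\|/b(\infty)$ by a variable of $L^2$ norm $O(H^{-1/2})$. The same holds for the Brownian supremum over $t>H$. Letting $H\to\infty$ proves the weak convergence.

The variable $U_b$ is a seminorm of $W$, bounded by $C\sup_{t\ge0}\|W(t)\|/(1+t)$. This last supremum has the law of the supremum norm of a Brownian bridge, so $P\{U_b\le x\}>0$ for every $x>0$. Gaussian measures are log-concave [7]. Hence $x\mapsto\log P\{U_b\le x\}$ is finite and concave on $(0,\infty)$, and so it is continuous. It follows that $P\{\tau(n)<\infty\}\to P\{U_b>1\}$.

It remains to show that $P\{\tau'(n)<\infty\}\to0$. For $t\ge n$, let $\mathcal H_t$ be generated by $(\xi_u)_{u\le t}$ and the simulation. Put $\epsilon=R_n(0)+\|\hat\theta_n-\theta_0\|$. This variable is $\mathcal H_n$-measurable, and $i_n\epsilon=o_P(1)$.

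On $\{\epsilon\le1\}$, (3) and (6) with $z=0$ give $|\bar e_t^{\,\kappa}-\eta_t|\le C(1+|\eta_t|)Z(\bar x_t)\epsilon$ for $t>n$. We have $\|\psi\|\le1/\Lambda$, and the first coordinate of $\psi$ vanishes if $\kappa=2$. Therefore
$$\big|J_t(\theta)-\psi(\hat\theta_n,\theta,\bar x_t)\cdot(\xi_t,\xi_t^2-1)\big|\le C\epsilon(1+\xi_t^2).$$
Since $E\|(\xi_t,\xi_t^2-1)\|^2=E\xi_0^4$, it follows that
$$E[J_t(\theta)\mid\mathcal H_{t-1}]\le C\epsilon,\qquad E[J_t(\theta)^2\mid\mathcal H_{t-1}]\le E\xi_0^4+C\epsilon .$$
Now $e^{\min(x,1)}\le1+x+x^2$ for all real $x$. So on an event of $\mathcal H_n$ whose probability tends to one, for all $t>n$ and $i,j\le i_n$,
$$E\big[e^{\min(J_t(\theta^{(j)})/i,\,1)}\mid\mathcal H_{t-1}\big]\le1+\frac{E\xi_0^4+Ci_n\epsilon}{i^2}\le e^{2\hat K/i^2}.$$
On this event, each sum in the definition of $\tau'(n)$ exceeds $3\log k$ with conditional probability at most $k^{-3}$. A union bound gives
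$$P\{\tau'(n)<\infty\}\le o(1)+i_n^2\sum_{k>n}k^{-2}\to0.\qquad∎$$

**Proof of Corollary 3.1.** For $1\le s\le t$, the covariance matrix of $W(s)-sW(1)$ and $W(t)-tW(1)$ is $st(1-1/s)I_d$. Hence $(W(t)-tW(1))_{t\ge1}$ has the law of $(tW(1-1/t))_{t\ge1}$. The substitution $u=1-1/s$, $v=1-1/t$ gives the formula.

The variable $U$ is almost surely positive and finite, and its distribution function is continuous by the preceding proof. So every level is attained. ∎

**Proof of Theorem 3.2.** Up to time $k^*$ the observations are those of $\mathbf H_0$. This gives the second assertion. It also gives $\hat\theta_n\to\theta_0$, $\hat K\to E\xi_0^4$ and $\sup_{t>n}\varrho(\bar x_t,x_t)\le R_n(0)\to0$ in probability.

Let $\tilde X$ be the stationary solution with parameter $\theta_1$ and the same noise. The numbers $\chi_u=E|Y_{k^*+u}-\tilde Y_{k^*+u}|$ do not depend on $k^*$. They are constant for $u\le0$ and satisfy $\chi_u\le\sum_ja_j(\theta_1)\chi_{u-j}$ for $u\ge1$. They are therefore bounded, and taking the upper limit shows that $\chi_u\to0$. Hence $E\varrho(x_t,\tilde x_t)\to0$ as $t-k^*\to\infty$.

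Define $\tilde J_t(\theta)$ as $J_t(\theta)$, with $(\theta_0,\tilde X_t,\tilde x_t)$ in place of $(\hat\theta_n,X_t,\bar x_t)$. Then $|\tilde J_t(\theta)|\le C(1+\xi_t^2)$, and
$$E\tilde J_0(\theta)=E\big[\psi(\theta_0,\theta,\tilde x_0)\cdot\pi(\theta_0,\theta_1,\tilde x_0)\big].$$
This is continuous in $\theta$, and it is positive at $\theta_1$ by Id. Fix $j$ with $E\tilde J_0(\theta^{(j)})>0$. By dominated convergence we can then fix $i$ such that
$$2\gamma:=E\min\big(\tilde J_0(\theta^{(j)})/i,\,1\big)-2E\xi_0^4/i^2>0 .$$
For large $n$, both $i$ and $j$ are at most $i_n$.

For $t>k^*$, $J_t(\theta^{(j)})$ is a fixed continuous function of $(\xi_t,\hat\theta_n,x_t,\bar x_t)$. Its value at $(\xi_t,\theta_0,\tilde x_t,\tilde x_t)$, a vector whose law does not depend on $t$, is $\tilde J_t(\theta^{(j)})$. Therefore $J_t(\theta^{(j)})-\tilde J_t(\theta^{(j)})\to0$ in probability as $n\to\infty$ and $t-k^*\to\infty$. On $\{R_n(0)\le1\}$ both variables are bounded by $C(1+\xi_t^2)$, so on that event the convergence also holds in $L^1$.

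Let $\lambda_n=\lceil4\gamma^{-1}\log k^*\rceil$, which tends to infinity. Averaging and applying the ergodic theorem, we get
$$\frac1{\lambda_n}\sum_{t=k^*+1}^{k^*+\lambda_n}\Big[\min\big(J_t(\theta^{(j)})/i,\,1\big)-2\hat K/i^2\Big]\longrightarrow2\gamma$$
in probability. With probability tending to one, the sum thus exceeds $\gamma\lambda_n\ge4\log k^*$. For large $n$ this is greater than $3\log(k^*+\lambda_n)$, and then $\tau^*(n)\le k^*+\lambda_n$. ∎

**Proof of Proposition 3.1.** Take $\alpha_j=\varphi j^{-\nu}$, and let all initial values equal $\bar z$. The estimator $\hat\theta(T)$ is the projection onto $\Theta$ of
$$\theta_0+\frac1{|T|}\sum_{t\in T}\big(\xi_t+R_t(0)-|\bar z|\,r_t\big).$$
For $T=T_{1,n}$ and $T=T_{n,2n}$ this tends to $\theta_0$ in probability, so the projection is inactive with probability tending to one. Also $\hat F=2$, and $\hat G\to4$ in probability.

By Lemma 4.1(ii),
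$$\sum_{t\le2n}\big\|R_t(0)-r_tE|X_0|\big\|_2\le C\sum_{t\le2n}t^{1/2-\nu}=o(\sqrt n).$$
Since $r_t\sim\varphi t^{1-\nu}/(\nu-1)$, we obtain
$$\sqrt n\big(\hat\theta_n-\hat\theta(T_{n,2n})\big)=\big(E|X_0|-|\bar z|\big)(c_\nu+o(1))\,n^{3/2-\nu}+\mathcal N_n+o_P(1),$$
where $\mathcal N_n\xrightarrow{\mathcal D}\mathcal N(0,2)$ and
$$c_\nu=\frac{\varphi\,(2-2^{2-\nu})}{(\nu-1)(2-\nu)}>0.$$
The detector $\hat C_{2n,n}$ is $\frac12+o_P(1)$ times the absolute value of this expression, and $n\in\Pi_{n,2n}$ for large $n$.

The noise is Gaussian, so $X_0$ takes both signs with positive probability. Hence $E|X_0|>|EX_0|$, and for both choices of $\bar z$ the factor $E|X_0|-|\bar z|$ has a positive limit. If $\nu<3/2$, it follows that $\hat C_{2n,n}\to\infty$ in probability. This proves (i).

If $\nu=3/2$ and $\bar z=0$, then
$$\liminf_nP\{\tau(n)<\infty\}\ge P\big\{\big|c_\nu E|X_0|+\mathcal N(0,2)\big|>2b(1)\big\}.$$
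Since $E|X_0|\ge\theta_0$, this proves (ii). ∎
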